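\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\cov{{\rm cov}}
\def\vec{{\rm vec}}
\def\tr{{\rm tr}}
\def\per{{\rm per}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\S{\mathbb{S}}
\def\i{{\rm i}}
\def\endproof{\hfill$\blacksquare$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Linear Stochastic Systems with Time-correlated Uncertainties: Undecidability of Mean-square Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For linear discrete-time systems with independent and identically distributed (i.i.d.) multiplicative uncertainties, the covariance obeys an exact finite recursion, and one spectral radius decides mean-square stability. This paper shows that time correlation can make the same question algorithmically undecidable. We consider uncontrolled systems with rational data and arbitrary state dimension, which depend on i.i.d. parameters and on four correlated parameters of a fixed law. Undecidability is proved in three settings: affine dependence on the sines and cosines of two randomly held phases; affine descriptor systems driven by any non-white Gaussian moving average of finite order; and bounded rational dependence on first-order Gauss--Markov processes with rational variance and correlation. The correlation may be arbitrarily weak. Hence no finite spectral test or Linear Matrix Inequality (LMI) with algebraic coefficients computed from the data is necessary and sufficient in these settings. For held phases with a rational holding probability, exponential stability is always certified by a trigonometric Lyapunov matrix, but its degree has no computable bound. With one held phase instead of two, exponential stability is decidable.
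\end{abstract}

\end{frontmatter}

\section{Introduction}
Mean-square stability is usually regarded as the tractable stability notion for linear systems with random parameters. If the state matrices $A_k$ are i.i.d., the second moment is propagated by
\begin{equation}\label{eq:M}
M=\E[A_k\otimes A_k],
\end{equation}
and stability is equivalent to an LMI \cite{HH19}. Moussa, Peaucelle, Hosoe and Fiacchini \cite{MPHF} derive the exact covariance recursion in a form suited to stochastic model predictive control, show that $\rho(M)<1$ is necessary and sufficient, and design feedback gains on this basis. They name time-correlated uncertainties as the next case to be treated.

Colored multiplicative noise has been studied for more than fifty years; see \cite{Martin} and the discussion in \cite{BF}. Exact finite tests are known for finite Markov chains \cite{CFM,Tai}, for polynomial dependence on a moving average \cite{DP}, and for some channel models \cite{LLS}. For more general processes, the known necessary and sufficient conditions involve Lyapunov matrices that are unknown functions of the uncertainty \cite{CF,HH22}. One would like to reduce them to finite tests, at least for elementary processes with weak correlation.

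In this paper, we prove that no such reduction exists in general. In each of three elementary settings, specified in Section~\ref{sec:problem}, any counter machine can be converted into a system that is mean-square stable if and only if the machine halts. The first setting has affine dependence on two randomly held phases. The other two have rational dependence on Gaussian moving averages or on Gauss--Markov processes. The state dimension and the number of i.i.d. parameters grow with the machine, but there are only four correlated parameters, and their law is fixed.

The closest earlier undecidability results concern Lyapunov exponents \cite{TB}, boundedness under arbitrary switching \cite{BT}, and constrained random walks whose transition rules contain the machine \cite{Gam}. Here nothing is optimized or chosen by an adversary, the dynamics are linear in the state, and the correlated process is the same for all machines.

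The proof has two parts. The i.i.d. parameters make the covariance recursion follow the paths of a finite graph. This part adapts a known device, which hides a linear recursion in a small perturbation of a completely mixing map \cite{Tur,WCP}. The correlated parameters then provide unbounded memory. We construct weights whose product along a path has a positive expectation if the path operates two counters correctly, and an expectation of exactly zero otherwise.

\subsection*{Paper structure}
Section~\ref{sec:problem} defines the three settings. Section~\ref{sec:cov} builds an auxiliary system with a prescribed covariance recursion. Section~\ref{sec:existing} collects the classical tools. Section~\ref{sec:counters} constructs the counters, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:exact} gives the exact conditions that remain available for held phases, and Section~\ref{sec:conclusion} discusses the scope of the results.

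\subsection*{Notation}
The set of real symmetric $n\times n$ matrices is $\S^n$, ordered by $\preceq$ and $\prec$. We write $\rho$, $\tr$, $\vec$ and $\otimes$ for the spectral radius, trace, vectorization and Kronecker product. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The submatrix of $X$ with rows $\mathcal I$ and columns $\mathcal J$ is $X[\mathcal I,\mathcal J]$. The permanent is denoted by $\per$ and equals $1$ for the empty matrix. We identify $\C$ with $\R^2$, so that complex linear maps are real matrices. The conjugate of $\zeta$ is $\bar\zeta$, its conjugate transpose is $\zeta^*$, and $d\zeta$ is Lebesgue measure. The letter $c$ denotes positive constants that do not depend on time.

\section{Problem statement}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_kx_k,\qquad A_k=A(\omega_k,\xi_k)\in\R^{n\times n}.
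\end{equation}
The vectors $\omega_k\in\R^p$ are i.i.d., with zero mean and identity covariance. Their law is otherwise arbitrary and may be Gaussian. They enter through a matrix
\[
F(\omega)=F_0+\sum_{j=1}^p\omega^jF_j .
\]
The process $(\xi_k)_{k\in\mathbb Z}$ is stationary and independent of $(\omega_k)$. Three settings are considered.

\paragraph*{Setting H (held phases).}
Let $\theta^1_k,\dots,\theta^d_k$ be independent stationary Markov chains on the circle. At each step, each phase keeps its value with probability $q\in(0,1)$ and is otherwise redrawn uniformly. The vector $\xi_k\in\R^{2d}$ lists the pairs $(\cos\theta^i_k,\sin\theta^i_k)$, and
\begin{equation}\label{eq:H}
A(\omega,\xi)=F(\omega)+\sum_{i=1}^{2d}\xi^iC_i .
\end{equation}
This process is bounded, with $\E[\xi_k\xi_l^T]=\frac12q^{|k-l|}I$. We take $d=2$, except in Section~\ref{sec:exact}.

\paragraph*{Setting MA (Gaussian moving average).}
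The four entries of $\xi_k$ are independent copies of a centered stationary Gaussian sequence. Its autocovariance is nonzero at some lag $\tau\ge1$ and vanishes at all larger lags. The system has the affine descriptor form
\begin{equation}\label{eq:MA}
\Big(I+\sum_{i=1}^4\xi^i_kJ_i\Big)x_{k+1}=F(\omega_k)x_k,\quad J_i^T=-J_i .
\end{equation}
The matrix on the left is always invertible, and its inverse has norm at most one.

\paragraph*{Setting AR (Gauss--Markov process).}
The four entries of $\xi_k$ are independent centered Gaussian sequences with autocovariance $\sigma^2r^{|k-l|}$. The numbers $\sigma^2>0$ and $r$ are rational, with $0<|r|<1$. Here
\begin{equation}\label{eq:AR}
A(\omega,\xi)=V(\xi)F(\omega),
\end{equation}
where the entries of $V$ are bounded rational functions, defined almost everywhere.

In each setting, the law of $(\xi_k)$ is fixed. An instance consists of $n$, $p$ and the above matrices, whose entries or coefficients are rational numbers. Let
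\[
\Phi_k=A_{k-1}\cdots A_0,\qquad \mu_k=\E\|\Phi_k\|_F^2 .
\]
Since $\|A_k\|\le c(1+\|\omega_k\|)$ and $\omega_k$ is independent of $\Phi_k$, we have
\begin{equation}\label{eq:step}
\mu_{k+1}\le c\mu_k<\infty .
\end{equation}

\begin{definition}
System~\eqref{eq:sys} is mean-square bounded if $\sup_k\mu_k<\infty$, mean-square asymptotically stable if $\mu_k\to0$, and mean-square exponentially stable if $\mu_k\le c\lambda^k$ for some $\lambda<1$.
\end{definition}
Since $\mu_k$ is the sum of $\E\|x_k\|^2$ over $n$ orthonormal initial states, the second notion agrees with \cite[Definition~1]{MPHF}.

Three questions are addressed. \textbf{First}, which recursions can the covariance be made to follow? \textbf{Second}, can stability be decided from the data, as it can when \eqref{eq:M} is available? \textbf{Third}, which exact conditions remain when it cannot?

\section{Exact covariance characterization of an auxiliary system}\label{sec:cov}
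By \cite[Lemma~1]{MPHF}, every second-moment operator is completely positive. We use the converse near the map $X\mapsto\tr(X)I/s$.

\begin{lemma}\label{lem:realize}
Let the entries of $\mathcal Q:\R^N\to\S^s$ be quadratic forms with rational coefficients. For every rational $\epsilon>0$ below a computable threshold, one can compute rational matrices $G_j\in\R^{s\times N}$ such that $G(\omega)=\sum_j\omega^jG_j$ satisfies
\[
\E\big[G(\omega_0)xx^TG(\omega_0)^T\big]=\frac{\|x\|^2}{s}I+\epsilon\mathcal Q(x),\quad x\in\R^N .
\]
\end{lemma}
\paragraph*{Proof}
Write $v^T\mathcal Q(x)v=(x\otimes v)^TH(x\otimes v)$, with $H$ rational and symmetric. If $\epsilon s\|H\|_F<1$, then $I/s+\epsilon H\succ0$. Take a rational $LDL^T$ factorization and write each pivot as a sum of rational squares. This gives $I/s+\epsilon H=\sum_jg_jg_j^T$ with rational vectors $g_j$. For $G_j=\vec^{-1}(g_j)$, we have $v^TG_jx=g_j^T(x\otimes v)$. Hence
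\[
\sum_j(v^TG_jx)^2=\|x\|^2\|v\|^2/s+\epsilon v^T\mathcal Q(x)v
\]
for all $v$, which is the claim.
\endproof

Group the correlated parameters into two independent complex channels, $\zeta^1=\xi^1+\i\xi^2$ and $\zeta^2=\xi^3+\i\xi^4$. For $\zeta\in\C$, define
\[
h(\zeta)=\frac1{1+|\zeta|^2},\qquad u(\zeta)=h(\zeta)\,\big(1,\zeta,\bar\zeta,|\zeta|^2\big)^T .
\]
Then $\|u(\zeta)\|=1$ and $u_1+u_4=1$. Put $\mathbf u=u$ in Settings H and MA. In Setting AR, put
\[
\mathbf u(\zeta)=u(\zeta)\otimes u(\zeta)\otimes u(\zeta)\otimes u(\zeta/\bar\zeta),\qquad\zeta\neq0 .
\]
In all cases, $\mathbf u$ is a unit vector, and the constant $1$ is a sum of some of its entries. Thus, for $y=(a,b)\in\C^m\times\C^m=\R^{4m}$, the formula
\[
U(\xi)y=\big(\mathbf u(\zeta^1)\otimes a,\ \mathbf u(\zeta^2)\otimes b\big)
\]
defines a real matrix with $U(\xi)^TU(\xi)=I$.

A \emph{weight} is a rational linear combination of the functions $\mathbf u_i(\zeta^1)\mathbf u_j(\zeta^2)$. Consider a directed graph on $\{1,\dots,m\}$ with no edge entering vertex $1$, and let $g_{ji}(\xi)$ be a weight attached to each edge $i\to j$. The auxiliary system is
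\begin{equation}\label{eq:aux}
y_{k+1}=G(\omega_k)U(\xi_k)y_k,\qquad\E[y_0y_0^T]=\frac{I}{4m},
\end{equation}
with $y_0$ independent of the uncertainties. Write $y_k=(a_k,b_k)$. Conditioning on the whole process $\xi$, set
\[
e_k=\E\big[\|y_k\|^2\,\big|\,\xi\big],\qquad s_{k,j}=\E\big[a_{k,j}b_{k,j}\,\big|\,\xi\big].
\]
These quantities depend only on $\xi_0,\dots,\xi_{k-1}$.

\begin{proposition}\label{prop:cov}
Fix a sign $\pm$. For every rational $\epsilon>0$ below a computable threshold, one can compute $G$ such that $e_0=1$, $s_{0,j}=0$, and
\begin{align}
s_{k+1,1}&=\epsilon e_k,\label{eq:r1}\\
s_{k+1,j}&=\epsilon\sum_{i\to j}g_{ji}(\xi_k)s_{k,i},\qquad j\ge2,\label{eq:r2}\\
e_{k+1}&=e_k\pm\epsilon\,{\rm Re}\,s_{k,m}.\label{eq:r3}
\end{align}
In particular, $|e_{k+1}-e_k|\le\epsilon e_k$.
\end{proposition}
\paragraph*{Proof}
Let $x=U(\xi)y$. Then $\|y\|^2=\|x\|^2$, and $\mathbf u_l(\zeta^1)\mathbf u_{l'}(\zeta^2)a_ib_i$ is a product of two complex entries of $x$. Hence there are complex-valued quadratic forms $Q_0,\dots,Q_m$, which do not depend on $\xi$ and have rational real and imaginary parts, such that at $x=U(\xi)y$,
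\begin{gather*}
Q_0(x)=a_mb_m,\qquad Q_1(x)=\|y\|^2,\\
Q_j(x)=\sum_{i\to j}g_{ji}(\xi)a_ib_i,\qquad j\ge2 .
\end{gather*}
The quantities $\|y\|^2$, ${\rm Re}(a_jb_j)$ and ${\rm Im}(a_jb_j)$ are linearly independent rational linear functionals of $yy^T$. The first is the trace, and the others vanish at $I$. Choose $\mathcal Q(x)\in\S^{4m}$, rational and quadratic in $x$, on which they take the values $\pm{\rm Re}\,Q_0(x)$, ${\rm Re}\,Q_j(x)$ and ${\rm Im}\,Q_j(x)$. Lemma~\ref{lem:realize} gives \eqref{eq:r1}--\eqref{eq:r3}, because $\omega_k$ is independent of $(\xi,y_k)$. The last claim follows from $|s_{k,m}|\le e_k$.
\endproof

The energy $e_k$ therefore changes only through the paths from vertex $1$ to vertex $m$. Each path contributes the product of its weights.

\section{Existing results on counter machines and Gaussian moments}\label{sec:existing}
A two-counter machine is a finite deterministic program with two nonnegative integer registers, initially zero. An instruction increments a register, or branches on whether a register is zero and decrements it if it is not, or halts. Halting is undecidable for these machines \cite{Minsky}. We need a standard variant that uses only tests for zero.

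Consider words in the letters $+$, $-$, $\circ$ and $?$, which stand for increment, decrement, no action and test. A word is \emph{admissible} if it begins and ends with a test. It is \emph{valid} if, in addition, the letters $+$ and $-$ are equally numerous between any two consecutive tests. Validity means that an integer counter started at zero is zero at every test.

A \emph{counter graph} is a finite directed graph whose edges carry pairs of letters. It has a source with no incoming edge and a sink with no outgoing edge, and the edges at these two vertices carry $(?,?)$. A path from the source to the sink, which may repeat edges, spells two admissible words. It is valid if both words are valid.

\begin{lemma}\label{lem:minsky}
From a two-counter machine, one can compute a counter graph that has a valid path if and only if the machine halts.
\end{lemma}
\paragraph*{Proof}
Following \cite{Minsky}, represent the register values $(i,j)$ by the counter values $(N,0)$, with $N=2^i3^j$. For nonnegative integers $a,b,a',b'$, let $T(a,b;a',b')$ be the subgraph that performs the following steps.
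\begin{enumerate}[label=(\roman*)]
\item Subtract $b$ from the first counter.
\item Any number of times, subtract $a$ from the first counter and add $1$ to the second. Then test the first.
\item Any number of times, subtract $1$ from the second counter and add $a'$ to the first. Then test the second.
\item Add $b'$ to the first counter.
\end{enumerate}
Starting from $(N,0)$, both tests succeed exactly when both loops are run $t\ge0$ times with $N=at+b$. The result is $(a't+b',0)$.

For the register with prime $a\in\{2,3\}$, an increment is $T(1,0;a,0)$ and the decrementing branch is $T(a,0;1,0)$. The zero branch consists of the alternatives $T(a,b;a,b)$, $1\le b<a$. Connect these subgraphs according to the program. Begin with $(?,?)$ and $(+,\circ)$, and replace the halting instruction by $T(1,0;0,0)$ followed by $(?,?)$. A path is then valid exactly when it reproduces a halting computation.
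\endproof

We also use two classical facts. A real symmetric positive definite tridiagonal matrix with negative entries next to its diagonal has an entrywise positive inverse, since it is an irreducible M-matrix \cite{BP}. Next, if $\Lambda\in\S^N$ is positive definite and $\mathcal I,\mathcal J\subseteq\{1,\dots,N\}$, then \cite{Reed}
\[
\int_{\C^N}\zeta_{\mathcal I}\bar\zeta_{\mathcal J}\,e^{-\zeta^*\Lambda\zeta}d\zeta=\frac{\pi^N}{\det\Lambda}\,\per\big(\Lambda^{-1}[\mathcal I,\mathcal J]\big)
\]
when $|\mathcal I|=|\mathcal J|$, and the integral is zero otherwise. Here $\zeta_{\mathcal I}=\prod_{i\in\mathcal I}\zeta_i$.

\begin{lemma}\label{lem:gauss}
For $\mathcal K\subseteq\{1,\dots,N\}$, the integral
\begin{equation}\label{eq:int}
\int_{\C^N}\zeta_{\mathcal I}\bar\zeta_{\mathcal J}\prod_{k\in\mathcal K}h(\zeta_k)\,e^{-\zeta^*\Lambda\zeta}d\zeta
\end{equation}
vanishes if $|\mathcal I|\ne|\mathcal J|$. Otherwise, it is the integral of $\per\big((\Lambda+D)^{-1}[\mathcal I,\mathcal J]\big)$ against a positive density on the diagonal matrices $D$ that are positive on $\mathcal K$ and zero elsewhere.
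\end{lemma}
\paragraph*{Proof}
Insert $h(\zeta_k)=\int_0^\infty e^{-t(1+|\zeta_k|^2)}dt$, use Fubini's theorem, and apply the preceding formula to $\Lambda+D$.
\endproof

\section{Counters generated by time correlation}\label{sec:counters}
In this section, $(\zeta_k)$ is one of the two channels. For each setting, we choose an integer $\ell$ and functions $f_+,f_-,f_\circ,f_?$ of $\ell$ variables. Each function will be \emph{separable}, meaning a rational linear combination of products $\prod_{j=0}^{\ell-1}\mathbf u_{i_j}(\zeta_j)$. For an admissible word $\alpha=\alpha_0\cdots\alpha_{N-1}$, define
\begin{align*}
\Pi_\alpha&=\prod_{j=0}^{N-1}f_{\alpha_j}(\zeta_{j\ell},\dots,\zeta_{j\ell+\ell-1}),\\
W_\alpha&=\E\big[\Pi_\alpha\,\big|\,\zeta_k,\ k<0\big].
\end{align*}
The aim is to make $W_\alpha$ positive for valid words and zero for the others.

\subsection{Held phases}
Here $|\zeta_k|=1$ and $u(\zeta)=\frac12(1,\zeta,\bar\zeta,1)^T$. Take $\ell=4$ and the separable functions
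\begin{gather*}
f_+=\zeta_0,\qquad f_-=\bar\zeta_0,\qquad f_\circ=1,\\
f_?=(1-\zeta_0\bar\zeta_1)(1-\bar\zeta_2\zeta_3).
\end{gather*}

\begin{lemma}\label{lem:H}
In Setting H, $W_\alpha$ is a positive constant if $\alpha$ is valid, and is zero otherwise.
\end{lemma}
\paragraph*{Proof}
We may write $\zeta_k=\zeta_{k-1}e^{\i\eta_k}$, where the $\eta_k$ are i.i.d., equal to zero with probability $q$ and otherwise uniform. For integers $j$, the number $\varphi(j)=\E e^{\i j\eta_0}$ equals $1$ if $j=0$ and $q$ otherwise. For finitely many integer exponents $j_0,j_1,\dots$, with tail sums $t_k=\sum_{l\ge k}j_l$, it follows that
\[
\E\Big[\prod_{k\ge0}\zeta_k^{j_k}\,\Big|\,\zeta_k,\ k<0\Big]=\zeta_{-1}^{t_0}\prod_{k\ge0}\varphi(t_k).
\]
Expand $\Pi_\alpha$ into monomials. Each monomial of $f_?$ has total exponent zero, so its choice does not affect the tail sums outside its own four time steps. Let $t$ be the number of letters $+$ minus the number of letters $-$ after a given test. This test contributes the factor
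\[
\varphi(t)^2\big(\varphi(t)-\varphi(t-1)\big)\big(\varphi(t)-\varphi(t+1)\big),
\]
which is $(1-q)^2$ for $t=0$ and zero for every other integer. The remaining letters contribute positive factors. Thus $W_\alpha\neq0$ exactly when $t=0$ at every test, which is validity. In that case $t_0=0$, since the word begins with a test, and $W_\alpha$ is a positive constant.
\endproof

\subsection{Gaussian moving averages}
Take $\ell=2\tau$ and the separable functions
\begin{gather*}
f_\circ=h(\zeta_0)h(\zeta_\tau),\qquad f_?=1,\\
f_+=-\zeta_0f_\circ,\qquad f_-=\bar\zeta_0f_\circ .
\end{gather*}
An unbroken sequence of factors $h$ carries correlation over an arbitrarily long time. A test breaks the sequence.

\begin{lemma}\label{lem:MA}
In Setting MA, $W_\alpha$ is a positive constant if $\alpha$ is valid, and is zero otherwise.
\end{lemma}
\paragraph*{Proof}
Split $\alpha$ into the blocks between consecutive tests. The variables used by different blocks are more than $\tau$ steps from each other and from the negative times. These groups of variables are therefore independent, and $W_\alpha$ is the product of the expectations of the blocks.

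A nonempty block uses $\zeta_{j\tau}$ for consecutive integers $j$. These variables form a circular complex Gaussian vector with a real tridiagonal Toeplitz covariance $C$. We have $C\succ0$, because the spectral density is positive almost everywhere. Let $\mathcal I$ and $\mathcal J$ be the positions of the increments and decrements. They are disjoint sets of even integers. Multiplying $\zeta_{j\tau}$ by $(-1)^j$ leaves the product unchanged, so we may assume that the entries next to the diagonal of $C$ are negative.

The expectation of the block is a positive multiple of $(-1)^{|\mathcal I|}$ times \eqref{eq:int}, with $\Lambda=C^{-1}$ and $\mathcal K$ the whole block. It vanishes if $|\mathcal I|\neq|\mathcal J|$. For diagonal $D\succ0$,
\[
(C^{-1}+D)^{-1}=D^{-1}-D^{-1}(D^{-1}+C)^{-1}D^{-1}.
\]
The matrix $(D^{-1}+C)^{-1}$ is entrywise positive, so all off-diagonal entries on the left are negative. If $|\mathcal I|=|\mathcal J|$, every permanent in Lemma~\ref{lem:gauss} is therefore nonzero with sign $(-1)^{|\mathcal I|}$, and the expectation is positive.
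\endproof

\subsection{Gauss--Markov processes}
In Setting AR, waiting never separates the past from the future exactly. Conditioning on $\zeta_k=0$ does, and a bounded rational factor can have the same effect. For $z\in\C$ and $v>0$, let
\[
\chi(\zeta,z)=\Big(\frac{\zeta-z}{v}\Big)^2\,\frac{\bar\zeta}{\zeta}\,h(\zeta)+2h(\zeta)^3 .
\]

\begin{lemma}\label{lem:pin}
With $\gamma(\zeta)=e^{-|\zeta-z|^2/v}$, we have
\[
\int_\C\chi(\zeta,z)\gamma(\zeta)\,d\zeta=\pi\gamma(0).
\]
\end{lemma}
\paragraph*{Proof}
Let $\bar\partial=\partial/\partial\bar\zeta$. Then $\bar\partial^2\gamma=((\zeta-z)/v)^2\gamma$, $\bar\partial(\bar\zeta h)=h^2$ and $\bar\partial(h^2)=-2\zeta h^3$. The Cauchy--Pompeiu formula reads $\bar\partial(1/\zeta)=\pi\delta_0$. Hence, as tempered distributions,
\[
\bar\partial\Big(\frac{\bar\zeta h}{\zeta}\Big)=\frac{h^2}{\zeta},\qquad
\bar\partial\Big(\frac{h^2}{\zeta}\Big)=\pi\delta_0-2h^3 .
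\]
Two integrations by parts give the result.
\endproof

Let $\beta=2\sigma^2(1-r^2)$ and $v=\beta/(1+r^2)$. Take $\ell=4$ and
\begin{gather*}
f_+=\zeta_0h(\zeta_0),\qquad f_-=\bar\zeta_0h(\zeta_0),\qquad f_\circ=1,\\
f_?=h(\zeta_0)h(\zeta_2)\,\chi\Big(\zeta_1,\frac{r(\zeta_0+\zeta_2)}{1+r^2}\Big).
\end{gather*}
After expansion of the square, the one-variable factors are $1$, $h$, $\zeta h$, $\bar\zeta h$, $|\zeta|^2h$, $h^3$, $(\bar\zeta/\zeta)h$ and $(\zeta/\bar\zeta)|\zeta|^2h$. All are rational combinations of entries of $\mathbf u$, so the four functions are separable.

\begin{lemma}\label{lem:AR}
In Setting AR, $W_\alpha$ is a positive continuous function of $\zeta_{-1}$ if $\alpha$ is valid, and is zero otherwise.
\end{lemma}
\paragraph*{Proof}
Given the past, the density of $(\zeta_0,\dots,\zeta_{4N-1})$ is a constant multiple of
\[
\exp\Big(-\frac1\beta\sum_{k=0}^{4N-1}|\zeta_k-r\zeta_{k-1}|^2\Big).
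\]
Suppose that $\alpha_j$ is a test. As a function of $\zeta_{4j+1}$, the density is proportional to $\gamma$ with $z=r(\zeta_{4j}+\zeta_{4j+2})/(1+r^2)$. By Lemma~\ref{lem:pin}, integrating this variable replaces $\chi$ by $\pi$ and sets $\zeta_{4j+1}=0$ in the density. After this is done for every test, the integral factors over the segments delimited by these zeros.

The first segment contains only $\zeta_0$ and gives a positive continuous function of $\zeta_{-1}$. The last segment gives a positive constant. Each other segment gives an integral \eqref{eq:int}, where $\mathcal I$ and $\mathcal J$ are the times of the increments and decrements between two consecutive tests. Its matrix $\Lambda$ is tridiagonal, with diagonal entries $(1+r^2)/\beta$ and adjacent entries $-r/\beta$.

The times in $\mathcal I\cup\mathcal J$ are even. Changing the signs of the variables at odd times, we may thus assume $r>0$ in this integral. Then $(\Lambda+D)^{-1}$ is entrywise positive for every diagonal $D\succeq0$. By Lemma~\ref{lem:gauss}, the integral is positive if $|\mathcal I|=|\mathcal J|$ and zero otherwise.
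\endproof

\section{Undecidability of mean-square stability}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix one of the Settings H (with $d=2$), MA and AR, together with the law of $(\xi_k)$. There is an algorithm that converts any two-counter machine into two systems of this setting, with second moments $\mu_k^-$ and $\mu_k^+$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If the machine does not halt, then $\mu_k^-$ and $\mu_k^+$ stay between two positive constants.
\item If the machine halts, then $\mu_k^-$ decays exponentially and $\mu_k^+$ grows exponentially.
\end{enumerate}
Consequently, mean-square asymptotic stability, exponential stability and boundedness are undecidable in each setting. In Setting H, the two systems do not depend on $q$. In Setting MA, they depend on the law of $(\xi_k)$ only through $\tau$.
\end{theorem}
\paragraph*{Proof}
\emph{Step 1: the graph.}
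Take the counter graph of Lemma~\ref{lem:minsky}. To an edge with letters $(\alpha,\alpha')$, associate the product of $f_\alpha$ on the first channel and $f_{\alpha'}$ on the second. By separability, this product is a finite sum of terms $g_0(\xi_0)\cdots g_{\ell-1}(\xi_{\ell-1})$, where the $g_j$ are weights. Replace the edge by parallel chains of $\ell$ edges, one chain for each term, carrying these weights. Number the vertices so that the source is $1$ and the sink is $m$.

Apply Proposition~\ref{prop:cov} with either sign and with $\epsilon<1$. In Setting AR, require also $r^2(1+\epsilon)<1-\epsilon$.

\emph{Step 2: the mean energy.}
Let $\mathsf p$ be a path from the source to the sink of the counter graph, and let $l(\mathsf p)$ be $\ell$ times its number of edges. Denote by $\Pi_{\mathsf p,t}$ the product of the two variables $\Pi_\alpha$ spelled by $\mathsf p$, one for each channel, shifted to start at time $t+1$. Iterating \eqref{eq:r1} and \eqref{eq:r2} gives the finite sum
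\[
s_{k,m}=\sum_{\mathsf p,\ t=k-1-l(\mathsf p)\ge0}\epsilon^{l(\mathsf p)+1}e_t\,\Pi_{\mathsf p,t}.
\]
Let $W_{\mathsf p,t}=\E[\Pi_{\mathsf p,t}\,|\,\xi_j,\ j\le t]$. The channels are independent, so this is the product of two shifted factors $W_\alpha$. With $\bar e_k=\E e_k$, equation \eqref{eq:r3} yields
\begin{equation}\label{eq:energy}
\bar e_{k+1}=\bar e_k\pm\!\!\sum_{\mathsf p,\ t=k-1-l(\mathsf p)\ge0}\!\!\epsilon^{l(\mathsf p)+2}\,\E[e_tW_{\mathsf p,t}].
\end{equation}
Since $e_t>0$, Lemmas~\ref{lem:H}, \ref{lem:MA} and~\ref{lem:AR} show that every term in the sum is nonnegative, and that invalid paths contribute zero. If the machine does not halt, then $\bar e_k=1$ for all $k$.

\emph{Step 3: halting machines.}
Let $\mathsf p$ be a valid path and $l=l(\mathsf p)$. We claim that
\begin{equation}\label{eq:lower}
\E[e_tW_{\mathsf p,t}]\ge c\,\bar e_t,\qquad t\ge0 .
\end{equation}
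This is immediate in Settings H and MA, where $W_{\mathsf p,t}$ is a positive constant. In Setting AR, put $\nu_t=\E[e_t\|\xi_t\|^2]/\bar e_t$. The variable $e_{t+1}$ depends only on $\xi_0,\dots,\xi_t$, and $|e_{t+1}-e_t|\le\epsilon e_t$. Hence
\[
\nu_{t+1}\le r^2\frac{1+\epsilon}{1-\epsilon}\,\nu_t+4\sigma^2(1-r^2),
\]
so that $\nu=\sup_t\nu_t$ is finite. By Markov's inequality, the event $\|\xi_t\|^2\le2\nu$ carries at least half of $\E e_t$. On this event, $W_{\mathsf p,t}$ is bounded below by a positive constant, since it is a fixed positive continuous function of $\xi_t$. This proves \eqref{eq:lower}.

For the sign $-$, the sequence $\bar e_k$ is nonincreasing. Then \eqref{eq:energy} and \eqref{eq:lower} give $\bar e_{k+1}\le(1-c\epsilon^{l+2})\bar e_k$ for $k>l$, and $\bar e_k$ decays exponentially. For the sign $+$, the sequence is nondecreasing. Then $\bar e_{k+1}\ge(1+c\epsilon^{l+2})\bar e_{k-1-l}$, and $\bar e_k$ grows exponentially.

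\emph{Step 4: the required forms.}
Write $\mathsf G_k=G(\omega_k)$ and $\mathsf U_k=U(\xi_k)$. The transition matrix of \eqref{eq:aux} over $k$ steps has mean squared Frobenius norm $4m\bar e_k$. This remains true if $(\omega_k)$ is replaced by a shift or a subsequence of itself.

In Setting H, $U(\xi)$ is affine in $\xi$, so
\[
A_k=\begin{pmatrix}0&\mathsf G_k\\ \mathsf U_k&0\end{pmatrix}
\]
has the form \eqref{eq:H}. The matrix $\Phi_{2k}$ is block diagonal, with blocks
\begin{gather*}
\mathsf G_{2k-1}\mathsf U_{2k-2}\cdots\mathsf G_1\mathsf U_0,\\
\mathsf U_{2k-1}\big(\mathsf G_{2k-2}\mathsf U_{2k-3}\cdots\mathsf G_2\mathsf U_1\big)\mathsf G_0 .
\end{gather*}
Sampled every second step, the phases are held with probability $q^2$. Since $G$ does not depend on $q$, Steps 2 and 3 apply to this sampled process. With the corresponding $\bar e_k$,
\[
4m\bar e_k\le\mu_{2k}\le4m\bar e_k+c\,\bar e_{k-1}.
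\]
The odd times are bounded above and below by \eqref{eq:step}.

In Setting MA, consider the skew-Hermitian matrix
\[
Z=\begin{pmatrix}0&\bar\zeta\\-\zeta&0\end{pmatrix},\qquad
(I+Z)^{-1}=h(\zeta)\begin{pmatrix}1&-\bar\zeta\\ \zeta&1\end{pmatrix}.
\]
For $a\in\C$, let $z\in\C^5$ solve
\[
\big(I+{\rm diag}(Z,Z,0)\big)z=(a,0,0,a,a)^T .
\]
Then $u(\zeta)a=(z_1,z_2,-z_3,z_5-z_1)^T$. Doing this for each entry of $y$ gives $U(\xi)=L(I+J(\xi))^{-1}R$. Here $L$ and $R$ are integer matrices, $L$ has a right inverse $L^\dagger$, and $J(\xi)=\sum_i\xi^iJ_i$ with skew-symmetric integer matrices $J_i$. Put $\mathsf N_k=(I+J(\xi_k))^{-1}R$ and
\[
A_k=\mathsf N_k\mathsf G_kL .
\]
This is \eqref{eq:MA} with $F(\omega)=RG(\omega)L$.

In Setting AR, use the same formula with $\mathsf N_k=\mathsf U_k$ and $L=I$. It has the form \eqref{eq:AR} once $U$ and $G$ are padded with zeros to square matrices.

In both Gaussian settings, $\mathsf N_k$ is bounded and $L\mathsf N_k=\mathsf U_k$. Therefore
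\begin{gather*}
A_k\cdots A_1=\mathsf N_k\big(\mathsf G_k\mathsf U_{k-1}\cdots\mathsf G_2\mathsf U_1\big)\mathsf G_1L,\\
\mathsf G_{k+1}L(A_k\cdots A_1)L^\dagger\mathsf U_0=\mathsf G_{k+1}\mathsf U_k\cdots\mathsf G_1\mathsf U_0 .
\end{gather*}
Stationarity and the independence of the $\mathsf G_j$ give $c^{-1}\bar e_{k+1}\le\mu_k\le c\,\bar e_{k-1}$. Assertions (a) and (b) follow in all three settings.
\endproof

The next corollary concerns the tools that \cite{MPHF} provides in the i.i.d. case.

\begin{corollary}\label{cor:main}
In each setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item No algorithm converts every system into finitely many polynomial equations and inequalities, with algebraic coefficients, whose feasibility is equivalent to mean-square asymptotic (or exponential) stability. This covers linear and bilinear matrix inequalities and the Schur stability of a finite matrix, whatever their size.
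\item If an independent centered i.i.d. noise with identity covariance is added to \eqref{eq:sys}, and $x_0=0$, then it is undecidable whether $\cov(x_k)$ stays bounded.
\end{enumerate}
\end{corollary}
\paragraph*{Proof}
Feasibility of such conditions is decidable \cite{Tarski}, which gives (a). In (b), stationarity gives $\tr\,\cov(x_k)=\sum_{j<k}\mu_j$. For $\mu_j=\mu_j^-$, these sums are bounded if and only if the machine halts.
\endproof

An exact state-feedback design condition would contain an exact analysis condition as the case of a zero input matrix. Corollary~\ref{cor:main}(a) therefore excludes it as well.

\begin{remark}
In Setting H with $q=0$, the matrix \eqref{eq:M} is rational and stability is decidable. Every $q\in(0,1)$, however small, makes it undecidable. In Setting MA, the inverse implicit in \eqref{eq:MA} cannot be replaced by a polynomial. If $A_k$ is a polynomial in $\tau+1$ consecutive i.i.d. innovations, then the degree of $\Phi_k$ in each innovation is bounded, and the moments obey a finite recursion, as in \cite{DP}.
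\end{remark}

\section{Exact stability conditions for held phases}\label{sec:exact}
This section concerns Setting H. Write $\theta=(\theta^1,\dots,\theta^d)$, and let $\langle\cdot\rangle$ be the uniform average over $\theta$. The Fourier coefficients of a nonnegative function are bounded in modulus by its average. Hence a nonnegative trigonometric polynomial $\psi$, of degree at most $2k$ in each phase, satisfies
\begin{equation}\label{eq:sup}
\max_\theta\psi(\theta)\le(4k+1)^d\langle\psi\rangle .
\end{equation}

\subsection{Parameter-dependent Lyapunov matrices}
For a function $P(\theta)\in\S^n$, define
\[
\mathcal LP(\theta)=\E\big[A_0^TP(\theta_1)A_0\,\big|\,\theta_0=\theta\big].
\]
The following is a trigonometric form of the Lyapunov conditions in \cite{CF,HH22}.

\begin{proposition}\label{prop:lyap}
For every $d$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item System~\eqref{eq:sys} is mean-square exponentially stable.
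\item $(4N+1)^d\mu_N<1$ for some $N\ge1$.
\item Some trigonometric polynomial $P$ satisfies $P(\theta)\succ0$ and $\mathcal LP(\theta)\prec P(\theta)$ for all $\theta$.
\end{enumerate}
If $d=2$ and $q$ is rational, no computable function of the data bounds the least degree in (c) over all exponentially stable systems.
\end{proposition}
\paragraph*{Proof}
Clearly (a) implies (b). Averaging over $\theta_1$ only rescales Fourier coefficients, so $\mathcal L$ raises the degree in each phase by at most two. Thus $P_k=\mathcal L^kI=\E[\Phi_k^T\Phi_k\,|\,\theta_0]$ has degree at most $2k$, and $\langle\tr P_k\rangle=\mu_k$. Under (b), inequality \eqref{eq:sup} gives $P_N\prec I$. Then $P=\sum_{k<N}P_k\succeq I$ satisfies $P-\mathcal LP=I-P_N\succ0$, which is (c). Under (c), compactness gives $\mathcal LP\preceq\lambda P$ with $\lambda<1$, and (a) follows by iteration.

For a given degree and rational $q$, condition (c) is a first-order statement over the reals with rational coefficients, and is decidable \cite{Tarski}. A computable degree bound would contradict Theorem~\ref{thm:main}.
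\endproof

\subsection{A single held phase}
Two phases are needed in Theorem~\ref{thm:main}. For $d=1$, let $M(\theta)=\E[A_0\otimes A_0\,|\,\theta_0=\theta]$. The next proof uses the classical renewal decomposition for randomly held coefficients \cite{BrF}.

\begin{theorem}\label{thm:one}
In Setting H with $d=1$, system~\eqref{eq:sys} is mean-square exponentially stable if and only if
\begin{gather}
q\,\rho(M(\theta))<1\quad\text{for all }\theta,\label{eq:c1}\\
(1-q)\,\rho\Big(\big\langle M(I-qM)^{-1}\big\rangle\Big)<1 .\label{eq:c2}
\end{gather}
For rational $q$, these conditions are decidable.
\end{theorem}
\paragraph*{Proof}
Matrices of the form $X=\sum_iX_i\otimes X_i$ constitute a closed convex cone, which is closed under products and contains $M(\theta)$. On this cone, the linear functional $|X|=\vec(I)^TX\vec(I)=\sum_i\|X_i\|_F^2$ satisfies $\|X\|\le|X|\le n\|X\|$.

Let $R_j=(1-q)q^{j-1}\langle M^j\rangle$. Conditioning on the times at which the phase is redrawn gives, for $k\ge1$,
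\begin{equation}\label{eq:renew}
(1-q)\mu_k=\sum_{l\ge1}\ \sum_{j_1+\dots+j_l=k}|R_{j_l}\cdots R_{j_1}|,
\end{equation}
where all $j_i\ge1$. The terms are nonnegative. Hence, for every $t>0$ at which $R(t)=\sum_{j\ge1}t^jR_j$ converges,
\begin{equation}\label{eq:gen}
(1-q)\sum_{k\ge1}t^k\mu_k=\sum_{l\ge1}|R(t)^l| .
\end{equation}
Under \eqref{eq:c1}, compactness shows that $R(t)$ converges for $t$ near $1$ to $(1-q)\langle tM(I-qtM)^{-1}\rangle$. If \eqref{eq:c2} also holds, then $\rho(R(t))<1$ for some $t>1$, and \eqref{eq:gen} gives exponential stability.

Conversely, let $\mu_k\le c\lambda^k$ with $\lambda<1$. The term $l=1$ in \eqref{eq:renew} and inequality \eqref{eq:sup} give $q^{k-1}|M(\theta)^k|\le(4k+1)\mu_k$. Thus $q\rho(M(\theta))\le\lambda$, which proves \eqref{eq:c1}. Identity \eqref{eq:gen} at $t=1$ then gives $R(1)^l\to0$, which is \eqref{eq:c2}.

For rational $q$, condition \eqref{eq:c1} is decidable by \cite{Tarski}. When it holds, substitute $z=e^{\i\theta}$. Each entry of $R(1)$ becomes $(2\pi\i)^{-1}$ times the integral over the unit circle of a rational function, with coefficients in $\mathbb Q(\i)$ and no pole on the circle. It is a sum of residues, hence a computable algebraic number. Condition \eqref{eq:c2} can therefore be checked exactly.
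\endproof

As an example, take the scalar system $x_{k+1}=a\cos(\theta_k)x_k$ with $a\neq0$. Then
\[
R(t)=\frac{1-q}{q}\Big(\frac1{\sqrt{1-qta^2}}-1\Big),
\]
and the system is mean-square exponentially stable exactly when $a^2<2-q$. The generating function \eqref{eq:gen} is not rational. The second moment thus obeys no finite time-invariant linear recursion, although an exact test exists.

\section{Discussion \& Conclusion}\label{sec:conclusion}
The exact theory for i.i.d. uncertainties has no algorithmic counterpart for time-correlated uncertainties in general. Four correlated parameters of a fixed elementary law, together with i.i.d. parameters, make mean-square stability undecidable in each of the three settings considered. For held phases with a rational holding probability, the boundary is exact: exponential stability is decidable with one phase and undecidable with two.

These results concern exact tests in unbounded state dimension. The systems obtained from non-halting machines lie on the stability boundary, so sufficient conditions and approximations of the decay rate are not excluded. Proposition~\ref{prop:lyap} shows what can be expected of such methods: a hierarchy can certify every exponentially stable system, but the order that suffices cannot be computed in advance.

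Two cases are not settled here. One is a fixed state dimension. The other is a state matrix that depends affinely on a Gauss--Markov process, since the construction in Setting AR relies on bounded rational functions.

\end{document}
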